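\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{theorem}[lemma]{Theorem}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\real}{\mathbb{R}}
\newcommand{\dualp}[1]{\langle #1 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Sharp Thresholds for the Block Relaxation of Non-Convex Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Welper's block relaxation, a model for widening a neural network, samples $r$ guesses for each of the $\theta$ blocks of a sparse vector and searches their $r^\theta$ combinations by a single weighted $\ell_1$-minimization. For orthogonal $n\times n$ blocks and $s$ non-zero entries per block, the known recovery guarantee requires $\ln (r\theta)\lesssim\min\{s/\theta,\,s^2/n\}$. Under the same assumptions, we prove a bound that allows at least $\ln(r\theta)\lesssim\min\{s/\sqrt\theta,\,n/\theta\}$.

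For guesses with entries $0,\pm1$ and $1\ll\theta\ll s$, the new exponent is optimal, including its leading constant: whenever it is much larger than $\ln n$, it gives the worst case threshold for $\ln r$. For $\theta s\le n$, this threshold is $s\,(1-(s/n)^{1/\sqrt{\theta\ln\theta}})$. For random supports we also remove the restriction $\theta\lesssim s$, and we show that the threshold is $n/(2\theta)$ for all orthogonal blocks if $\ln n\ll n/\theta\ll s/\ln n$.
\end{abstract}

\section{Introduction}

A common remedy for bad local minima is to restart the optimization from several random initial values. If the unknown consists of $\theta$ blocks, such as the neurons of a layer, then $r$ initial values can be recombined in $r^\theta$ ways. Welper \cite{Welper2020} interprets a wider and deeper network as a continuous relaxation of this combinatorial search and asks if the best combination can be found efficiently.

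His test case is the non-convex compressed sensing problem
\begin{equation}\label{eq:cs}
\min_{x\in\real^N}\|x\|_p^p\qquad\text{s.t.}\qquad Ax=y,
\end{equation}
for matrices $A\in\real^{m\times N}$ without the restricted isometry property (RIP), see \cite{FoucartRauhut2013} for background. Here the relaxed search is a weighted $\ell_1$-minimization. The main theorem of \cite{Welper2020} shows that it identifies correct guesses hidden among random ones, under conditions on the individual blocks of $A$ only. For orthogonal $n\times n$ blocks and sparsity $s$ per block, the theorem requires
\begin{equation}\label{eq:old-range}
\ln(r\theta)\lesssim\min\{s/\theta,\ s^2/n\}.
\end{equation}
Thus it certifies a gain $r^\theta$ of at most $e^{Cs}$ and makes no statement for $s\le\sqrt n$.

The subsequent papers \cite{Welper2021,Welper2023} learn the guesses from data. For the recovery step they use the RIP for products of a fixed and a sparse random matrix, due to Kasiviswanathan and Rudelson \cite{KR2019}. That result does not cover different blocks or columns with prescribed support, and for an orthogonal fixed matrix it again requires $\ln r\lesssim s/\theta$. Sharp thresholds for $\ell_1$-minimization are known for Gaussian matrices \cite{DonohoTanner2009} and, if the dimensions are proportional, for many other matrices \cite{OymakTropp2018,Chen2026}. In our problem there are exponentially many columns, and the answer depends on non-Gaussian large deviations of the guesses.

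In this article, we determine how many guesses the relaxation can handle. We keep the method and the assumptions of \cite{Welper2020} and prove a stronger recovery bound. In the scenario above, it enlarges the right hand side of \eqref{eq:old-range} by a factor of order at least $\sqrt{n/s}$, and a converse shows that the new exponent is asymptotically exact in the worst case. A second bound takes the relative position of the blocks into account. For random supports, it allows polylogarithmic $s$ and up to $cn/\ln n$ blocks. In a wide range of dimensions, the largest possible gain is then $r^\theta=e^{(1/2+o(1))n}$, independent of $s$.

The proof in \cite{Welper2020} uses only the Euclidean norm of the least squares dual certificate. We instead find a certificate inside a convex set defined by the Laplace transform of the guesses. This step is related to the truncation arguments in \cite{CandesTao2005,LV2010}. The second bound uses decoupling and random signs as in \cite{Tropp2008}. The converses build on the connection between random convex hulls and half-space probabilities \cite{DFM1992,HLO2023} and on averages of randomly rotated norms \cite{BLM1988}.

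Section \ref{sec:method} recalls the relaxation. Section \ref{sec:cs} states the main results, compares them with \eqref{eq:old-range} and then proves them. Auxiliary estimates are collected in the appendix.

\section{The Relaxation Method}\label{sec:method}

\subsection{Block Relaxation}

Let $0<p\le1$ and $N=n\theta$. We split $A=(A^1\ \cdots\ A^\theta)$ and $x=(x^1,\dots,x^\theta)$ into blocks $A^l\in\real^{m\times n}$ and $x^l\in\real^n$, and set $y=Ax$. The guesses for $x^l$ are the columns $X^l_k$ of a matrix $X^l\in\real^{n\times r}$. With $X=\diag(X^1,\dots,X^\theta)$ and $R=r\theta$, the block relaxation of \eqref{eq:cs} from \cite{Welper2020} is
\begin{equation}\label{eq:relax}
\min_{z\in\real^R}\ \sum_{l=1}^\theta\sum_{k=1}^r\|X^l_k\|_p^p\,|z^l_k|\qquad\text{s.t.}\qquad AXz=y.
\end{equation}
Suppose that $X^l_{k^l}=x^l$ for some unknown indices $k^l$, and let $\bar z=(e_{k^1},\dots,e_{k^\theta})$ be the corresponding \emph{selector}. We say that the relaxation \emph{succeeds} if $\bar z$ is its unique minimizer, and that it \emph{misses} $x$ if no minimizer satisfies $Xz=x$. As in \cite{Welper2020}, the goal is to recover $x$. Whether $x$ also minimizes \eqref{eq:cs} is a separate question about $A$.

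\subsection{Comparison of Probabilities}

Let $p_{select}$ be the probability of success, given that $X^l_{k^l}=x^l$ for all $l$. Assume that all guesses are i.i.d.\ and independent of $x$, and that a guess equals $x^l$ with a probability $p_l$ that does not depend on $x$. Two different selectors cannot both be the unique minimizer. Hence, \eqref{eq:relax} returns $x$ with probability at least
\[
r^\theta\,p_{select}\prod_{l=1}^\theta p_l,
\]
whereas $r$ separate trials achieve at most $r\prod_l p_l$. The benefit of the relaxation therefore depends on how large $r$ can be while $p_{select}$ stays close to one. We study only this question. The probabilities $p_l$ are typically very small and are not affected by our results.

\section{Application to Compressed Sensing}\label{sec:cs}

Section \ref{sec:model} contains the general recovery bounds and Section \ref{sec:thresholds} the resulting thresholds. The proofs follow in Sections \ref{sec:proof-main}--\ref{sec:proof-thresholds}. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean or spectral norm.

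\subsection{Model Problem}\label{sec:model}

We use the assumptions of \cite[Theorem 3.3]{Welper2020}.
\begin{enumerate}
\item[(A1)] The vector $x\in[-1,1]^N$ vanishes outside of a fixed set $S$, whose part in block $l$ is $S^l$. Its entries on $S$ are i.i.d.\ with $\E x_j=0$ and $\E x_j^2=p_x>0$.
\item[(A2)] We have $X^l_{k^l}=x^l$. All other entries of $X^1,\dots,X^\theta$ are i.i.d.\ in $[-1,1]$ and independent of $x$, with mean zero and first absolute moment $\nu>0$.
\end{enumerate}
The matrix and the support enter through
\[
F=\min_l\|A^l_{\cdot,S^l}\|_F>0,\quad M=\max_l\|A^l\|,\quad \bar s=\max_l|S^l|,\quad \rho=\frac{p_xF^2}{M^2}\le\bar s.
\]
For $b\ge0$, define
\[
\Phi(b)=\min\Big\{\frac{b^2}2,\ \ \nu\big(e^{b^2/2}-1\big),\ \ \inf_\beta\frac{3\nu^\beta}{\beta}\big(e^{\beta^2b^2/2}-1\big)\Big\},
\]
where the infimum runs over all $0<\beta\le1$ with $\nu^\beta\le1/e$, and $\inf\emptyset=\infty$.

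\begin{theorem}\label{th:main}
Assume (A1) and (A2). For $0<\delta<1$, set
\[
\sigma=\frac{\sqrt\theta\,\bar s}{(1-\delta)\rho},\qquad \zeta=\frac{C\ln(2\theta/\delta)}{\delta\ln(e/\nu)}
\]
and
\begin{equation}\label{eq:exponent}
\cE=\sup_{b>0}\Big\{\nu n\big(1-e^{-b/\sigma}\big)-\rho\,\Phi(b)-\zeta b^2\Big\}.
\end{equation}
Then the relaxation \eqref{eq:relax} succeeds with probability at least
\[
1-2(R-\theta)e^{-\cE}-(C/\delta)^\theta e^{-c\delta^2\rho}.
\]
\end{theorem}

In this notation, the failure probability in \cite{Welper2020} is
\begin{equation}\label{eq:old}
2(R-\theta)\exp\Big(-\frac{\nu^2n^2}{n+2\rho\sigma^2}\Big)+2(12/\delta)^\theta e^{-cp_x\delta^2\rho}.
\end{equation}
The first entry of $\Phi$ and $1-e^{-a}\ge a-a^2/2$ give $\cE\ge\nu^2n^2/(2\nu n+2(\rho+2\zeta)\sigma^2)$. Moreover, $\zeta\le C\delta\rho$ whenever the last term in the theorem is below one. Thus, the theorem contains \eqref{eq:old} up to absolute constants. The second entry gives $\Phi(b)\le\nu b^2$ for $b\le1$. With $\delta=1/2$ and $b=\min\{1,n/(4\rho\sigma)\}$, and since $\sigma\ge1$, we obtain
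\begin{equation}\label{eq:simple}
\cE\ge c\min\Big\{\frac{\nu n}{\sigma},\ \frac{\nu n^2}{\rho\sigma^2}\Big\}-C\ln(2\theta),
\end{equation}
which is linear in $\nu$ instead of quadratic. The third entry provides further logarithmic factors, which are needed for the exact threshold.

Theorem \ref{th:main} requires $\theta\lesssim\rho$. Without a condition that couples the blocks, this cannot be avoided: if $A^l=I$ and all $S^l$ coincide, the vectors $A^lx^l$ are linearly dependent for $\theta>\bar s$, so that $\bar z$ is not a unique minimizer. The next result measures this effect by the \emph{overlap}
\[
\omega=\|A_{\cdot,S}\|^2/M^2\le\theta.
\]

\begin{theorem}\label{th:overlap}
Assume (A1), (A2) and that the $x_j$ are symmetric. Let $0<\delta\le1/2$, $q\ge\ln(8N)$ and $\rho\ge C\delta^{-2}\omega q$. Then the relaxation \eqref{eq:relax} succeeds with probability at least
\[
1-2(R-\theta)\exp\Big(-\frac{\nu n^2\rho}{2\theta\bar s^2/(1-\delta)+Cn\bar s(\sqrt{\omega q}+q)}\Big)-2e^{-q}.
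\]
\end{theorem}

\subsection{Recovery Thresholds}\label{sec:thresholds}

To show that these bounds are sharp, we consider a concrete instance of the scenario in \cite[Section 3.2]{Welper2020}, which we call the \emph{ternary model}:
\begin{itemize}
\item The blocks $A^l$ are orthogonal $n\times n$ matrices and $|S^l|=s\le n/2$.
\item The entries of $x$ on $S$ are uniform signs.
\item The entries of the random guesses equal $1$ and $-1$ with probability $\nu/2$ each and are zero otherwise, where $\nu=s/n$.
\end{itemize}
Then $\rho=\bar s=\nu n=s$, and the minimum in \eqref{eq:simple} has order $\min\{s/\sqrt\theta,n/\theta\}$. By distinguishing $\theta\le n/s$ and $\theta\ge n/s$, one sees that this exceeds the minimum in \eqref{eq:old-range} by a factor of at least $\sqrt{n/s}$. The exact threshold is
\[
\cI=\begin{cases}
s\Big(1-(s/n)^{1/\sqrt{\theta\ln\theta}}\Big)&\text{if }\theta s\le n,\\[2mm]
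\displaystyle\max_{b\ge0}\Big\{\frac{sb}{\sqrt\theta}-\frac{s^2}n\big(e^{b^2/2}-1\big)\Big\}&\text{if }\theta s>n.
\end{cases}
\]
In the following, $s$, $\theta$, $r$, $A$ and $S$ depend on $n\to\infty$, and $0<\epsilon<1$ is fixed.

\begin{theorem}\label{th:worst}
In the ternary model, let $\theta\to\infty$, $\theta=o(s)$ and $\ln n=o(\cI)$.
\begin{enumerate}
\item If $\ln r\le(1-\epsilon)\cI$, then for all blocks and supports the relaxation succeeds with probability $1-o(1)$.
\item If $\ln r\ge(1+\epsilon)\cI$, then there are blocks and supports for which it misses $x$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

With $t=n/(s\sqrt\theta)$, the second formula for $\cI$ is asymptotic to $n/(2\theta)$ for $t\to0$ and to $s\sqrt{2\ln (t)/\theta}$ for $t\to\infty$. As an example of the first, let $s=n^{1/2}$ and $\theta=n^{1/4}$. Then \eqref{eq:old} gives no information, whereas the threshold for $\ln r$ is $(1+o(1))\,n^{3/8}\sqrt{\ln n}$.

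The examples in the second part have maximal overlap. If the overlap is small, the threshold is the same for every matrix.

\begin{theorem}\label{th:spread}
In the ternary model, let $\tau=\theta s/n$ and $\omega\ln n=o(\min\{s,\tau^2\})$. With probability $1-o(1)$, the relaxation succeeds if $\ln r\le(1-\epsilon)\frac n{2\theta}$ and misses $x$ if $\ln r\ge(1+\epsilon)\frac n{2\theta}$.
\end{theorem}

\begin{remark}
Let the $S^l$ be independent uniformly random sets of size $s$. Then $A_{\cdot,S}A_{\cdot,S}^T$ is a sum of independent orthogonal projections and has mean $\tau I$. By \eqref{eq:chernoff}, we have $\omega\le8\tau+2\ln n$ with probability at least $1-1/n$. Hence, Theorem \ref{th:spread} applies to all orthogonal blocks, even identical ones, whenever
\[
\ln n\ll n/\theta\ll s/\ln n.
\]
In this range $|S|>n$. For any size of $|S|$, Theorem \ref{th:overlap} gives success with probability $1-o(1)$ if $s\ge C\ln^2n$, $\theta\le cn/\ln n$ and $\ln R\le c\min\{n/\theta,s/\ln n\}$. We do not claim that the term $s/\ln n$ is optimal.
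\end{remark}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof-main}

We first define a convex set of dual vectors that a random guess is unlikely to violate. Then we show that this set contains a dual certificate.

\subsubsection{Notations and Setup}\label{sec:setup}

Since \eqref{eq:relax} is invariant under scaling of $A$, we assume $M=1$. Define
\[
f_l=\sqrt{p_x}\,\|A^l_{\cdot,S^l}\|_F\ge\sqrt\rho,\qquad D^l=A^l_{\cdot,S^l}/f_l,\qquad w_l=\|x^l\|_p^p/f_l\le\bar s/\sqrt\rho,
\]
and let $B\in\real^{m\times\theta}$ have the columns $A^lx^l/f_l$. For a unit vector $v\in\real^\theta$, we have $Bv=D_vx_S$ with $D_v=(v_1D^1\ \cdots\ v_\theta D^\theta)$, and
\begin{equation}\label{eq:Dv}
\|D_v\|^2\le\sum_lv_l^2\|D^l\|^2\le\frac1\rho,\qquad \E\|Bv\|^2=p_x\|D_v\|_F^2=1.
\end{equation}

Let $\xi\in[-1,1]^n$ denote a random guess, so that $\|\xi\|_p^p\ge\|\xi\|_1$. Fix $x$, assume that $B$ is injective and let $h$ be any solution of $B^Th=w$. By Lemma \ref{lemma:certificate} and a union bound, we have
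\begin{equation}\label{eq:union}
P(\text{no success}\mid x)\le(R-\theta)\max_lP_\xi\big(|\dualp{\xi,(A^l)^Th}|\ge\|\xi\|_1\big).
\end{equation}
We estimate the right hand side with the even convex function
\[
\psi(u)=\ln\big(1+\nu(\cosh u-1)\big).
\]
For the remainder of this proof, fix $b>0$, set $\eta=\delta/8$ and define
\begin{align*}
\Psi_l(h)&=\sum_{i=1}^n\psi\big(b\sqrt\rho\,\dualp{A^l_{\cdot,i},h}\big),\\
\cK&=\big\{h\in\real^m:\ \Psi_l((1-\eta)h)\le\rho\Phi(b)+\zeta b^2\text{ for all }l\big\}.
\end{align*}
The set $\cK$ is closed and convex and does not depend on $x$.

\subsubsection{Concentration Estimates}

\begin{lemma}\label{lemma:guess}
For $g\in\real^n$ and $\lambda\ge0$, we have
\[
P\big(|\dualp{\xi,g}|\ge\|\xi\|_1\big)\le2\exp\Big(-\nu n(1-e^{-\lambda})+\sum_{i=1}^n\psi(\lambda g_i)\Big).
\]
\end{lemma}

\begin{proof}
The positive and negative parts of $\xi_i$ both have mean $\nu/2$. By convexity on $[0,1]$ and on $[-1,0]$, it follows that
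\[
\E e^{u\xi_i-\lambda|\xi_i|}\le1-\nu+\nu e^{-\lambda}\cosh u\le(1-\nu+\nu e^{-\lambda})e^{\psi(u)}\le e^{-\nu(1-e^{-\lambda})+\psi(u)}.
\]
The second step uses $e^{-\lambda}\le1-\nu+\nu e^{-\lambda}$. Now apply Markov's inequality to $\exp(\pm\lambda\dualp{\xi,g}-\lambda\|\xi\|_1)$.
\end{proof}

\begin{lemma}\label{lemma:mean}
For every unit vector $v$ and every $l$, we have $\E\Psi_l(Bv)\le\rho\Phi(b)$.
\end{lemma}

\begin{proof}
We first show that every $d\in\real^S$ satisfies
\begin{equation}\label{eq:cosh}
\E\cosh\dualp{d,x_S}-1\le p_x\big(e^{\|d\|^2/2}-1\big).
\end{equation}
Let $Y=\sum_{k<j}d_kx_k$ and $V=\sum_{k<j}d_k^2$. Hoeffding's lemma gives $\E e^{\pm Y}\le e^{V/2}$, and Jensen's inequality gives $\E e^{\pm d_jx_j}\ge1$. Since all positive even moments of $x_j$ are at most $p_x$, we obtain
\begin{align*}
\E\cosh(Y+d_jx_j)-\E\cosh Y&=\frac12\sum_\pm\E e^{\pm Y}\big(\E e^{\pm d_jx_j}-1\big)\\
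&\le e^{V/2}\big(\E\cosh(d_jx_j)-1\big)\le p_xe^{V/2}\big(e^{d_j^2/2}-1\big).
\end{align*}
Both sides telescope in $j$, which proves \eqref{eq:cosh}.

Next, we have $\Psi_l(Bv)=\sum_i\psi(b\dualp{d^i,x_S})$ with $d^i=\sqrt\rho\,D_v^TA^l_{\cdot,i}$. By \eqref{eq:Dv}, these vectors satisfy $\|d^i\|\le1$ and $p_x\sum_i\|d^i\|^2\le\rho$. Thus, $\psi(u)\le u^2/2$ yields the bound $\rho b^2/2$. If $\psi(u)\le\kappa(\cosh(\beta u)-1)$ for all $u$, then \eqref{eq:cosh} and convexity of the exponential imply
\[
\E\Psi_l(Bv)\le\kappa p_x\sum_i\|d^i\|^2\big(e^{\beta^2b^2/2}-1\big)\le\kappa\rho\big(e^{\beta^2b^2/2}-1\big).
\]
The choices $(\kappa,\beta)=(\nu,1)$ and $(3\nu^\beta/\beta,\beta)$ from Lemma \ref{lemma:psi} give the other two entries of $\Phi$.
\end{proof}

\begin{lemma}\label{lemma:body}
For every unit vector $v$, we have $P(Bv\in\cK)\ge1/2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemma:mean} and Markov's inequality, $Bv$ belongs to the convex set $\cK_l=\{h:\Psi_l(h)\le\rho\Phi(b)/(1-\eta)\}$ with probability at least $\eta$. The function $x_S\mapsto\dist(D_vx_S,\cK_l)$ is convex and $\rho^{-1/2}$-Lipschitz. By \eqref{eq:talagrand}, its median is therefore at most $C\sqrt{\ln(1/\eta)/\rho}$. We apply \eqref{eq:talagrand} again and take a union bound. With probability at least $1/2$, we can then write for every $l$
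\[
Bv=h_l+h_l',\qquad h_l\in\cK_l,\qquad\rho\|h_l'\|^2\le C\ln(\theta/\eta).
\]
By convexity and the bound $\psi(u)\le2u^2/\ln(e/\nu)$ from Lemma \ref{lemma:psi}, this implies
\[
\Psi_l((1-\eta)Bv)\le(1-\eta)\Psi_l(h_l)+\eta\Psi_l\Big(\frac{1-\eta}\eta h_l'\Big)\le\rho\Phi(b)+\frac{2b^2\rho\|h_l'\|^2}{\eta\ln(e/\nu)}.
\]
The last term is at most $\zeta b^2$.
\end{proof}

\subsubsection{RIP Type Estimates}

The vectors $Bv$ need not belong to $\cK$ for all $v$ at once. However, they are close to $\cK$, which suffices to solve $B^Th=w$ exactly in a multiple of this set.

\begin{lemma}\label{lemma:cover}
With probability at least $1-(C/\delta)^\theta e^{-c\delta^2\rho}$, the matrix $B$ is injective and $B^T\cK$ contains the centered Euclidean ball of radius $1-7\eta$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be an $\eta$-net of the unit sphere of $\real^\theta$ with at most $(3/\eta)^\theta$ points. The functions $\|Bv\|$ and $\dist(Bv,\cK)$ of $x_S$ are convex and $\rho^{-1/2}$-Lipschitz. The first has second moment one, and the second has median zero by Lemma \ref{lemma:body}. By \eqref{eq:talagrand}, with the stated probability every $v\in\mathcal N$ satisfies
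\[
\big|\|Bv\|-1\big|\le\eta,\qquad\|Bv-h_v\|\le\eta\quad\text{for some }h_v\in\cK.
\]
The first bound implies $\|B^TB-I\|\le3\eta/(1-2\eta)\le4\eta$. In particular, $B$ is injective and $\|B\|\le2$. The second bound then gives $\|B^Th_v-v\|\le6\eta$. Hence, for each unit vector $u$ there is a $v\in\mathcal N$ with $\dualp{B^Th_v,u}\ge1-7\eta$. By separation, the convex hull of the points $B^Th_v$ contains the ball of radius $1-7\eta$. This hull is a subset of $B^T\cK$.
\end{proof}

\subsubsection{Sparse Recovery}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix $x$ in the event of Lemma \ref{lemma:cover}. Since
\[
\|w\|\le(1-\delta)\sigma\sqrt\rho\le(1-7\eta)(1-\eta)\sigma\sqrt\rho,
\]
there is an $h_0\in\cK$ such that $h=(1-\eta)\sigma\sqrt\rho\,h_0$ solves $B^Th=w$. For $g=(A^l)^Th$ and $\lambda=b/\sigma$, we have
\[
\sum_i\psi(\lambda g_i)=\Psi_l((1-\eta)h_0)\le\rho\Phi(b)+\zeta b^2.
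\]
We insert this into Lemma \ref{lemma:guess} and \eqref{eq:union} and integrate over $x$. The resulting bound holds for every $b>0$, so that we may pass to the supremum in \eqref{eq:exponent}.
\end{proof}

\subsection{Proof of Theorem \ref{th:overlap}}

We keep the notations of Section \ref{sec:setup}. The matrix $D=(D^1\ \cdots\ D^\theta)$ has norm at most $\kappa:=\sqrt{\omega/\rho}$, and by assumption $\sqrt q\,\kappa\le c\delta$ for a small constant $c$. Since $q\ge\ln\theta$, a maximum over $\theta$ random variables increases $L^q$ bounds by a factor of at most $e$.

\begin{lemma}\label{lemma:gram}
The norm $\Delta=\|B^TB-I\|$ satisfies $P(\Delta>\delta)\le e^{-q}$.
\end{lemma}

\begin{proof}
The column norms of $B$ are convex $\kappa$-Lipschitz functions of $x_S$ with second moment one. By \eqref{eq:talagrand}, the diagonal part of $B^TB-I$ has spectral norm at most $C\sqrt q\,\kappa$ in $L^q$.

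The off-diagonal part equals $4\,\E_J[P_{J^c}B^TBP_J]$, where $P_J$ is the coordinate projection onto a uniformly random set $J\subset\{1,\dots,\theta\}$. Thus, it suffices to bound, for fixed $J$, the matrix
\[
B_{\cdot,J^c}^TB_{\cdot,J}=\sum_{l\in J}\sum_{j\in S^l}x^l_j\,\big(B_{\cdot,J^c}^TD^l_{\cdot,j}\big)e_l^T.
\]
We condition on $B_{\cdot,J^c}$ and apply \eqref{eq:khintchine}. This bounds the $L^q$ norm of its spectral norm by
\[
C\sqrt q\,\Big\|\,\kappa\|B\|+\max_{l\in J}\|B_{\cdot,J^c}^TD^l\|_F\Big\|_{L^q}.
\]
The function $\|B_{\cdot,J^c}^TD^l\|_F$ of $x_S$ is convex and $\kappa^2$-Lipschitz, with second moment at most $p_x\|D^TD^l\|_F^2\le\kappa^2$. By \eqref{eq:talagrand}, its $L^q$ norm is at most $\kappa+C\sqrt q\,\kappa^2\le C\kappa$. Together with $\|B\|\le1+\Delta$, we obtain
\[
\|\Delta\|_{L^q}\le C\sqrt q\,\kappa\,(1+\|\Delta\|_{L^q}).
\]
Since $\Delta$ is bounded, it follows that $\|\Delta\|_{L^q}\le\delta/e$. Markov's inequality completes the proof.
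\end{proof}

\begin{proof}[Proof of Theorem \ref{th:overlap}]
On the event $\Delta\le\delta$, let $h=B(B^TB)^{-1}w$. Then $B^Th=w$ and
\begin{equation}\label{eq:h2}
\|h\|^2\le\frac{\|w\|^2}{1-\delta}\le\frac{\theta\bar s^2}{(1-\delta)\rho}.
\end{equation}
Let $a$ be a column of $A$. The function $\|B^Ta\|$ of $x_S$ is convex and $\rho^{-1/2}$-Lipschitz, with second moment at most $\kappa^2$. Therefore, $\|B^Ta\|\le(\sqrt\omega+C\sqrt q)/\sqrt\rho$ except with probability $2e^{-2q}$.

Multiplying the blocks $x^l$ by independent uniform signs $\varepsilon_l$ does not change the distribution of $x$. It leaves $\Delta$, $w$ and $\|B^Ta\|$ fixed and turns $\dualp{a,h}$ into $\sum_l\varepsilon_lw_l((B^TB)^{-1}B^Ta)_l$. By Hoeffding's inequality, this sum has modulus at most $4\sqrt q\,\|w\|_\infty\|B^Ta\|$ except with probability $2e^{-2q}$. We take a union bound over the $N$ columns and use Lemma \ref{lemma:gram}. With probability at least $1-2e^{-q}$, we have $\Delta\le\delta$ and
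\[
\|A^Th\|_\infty\le H:=C\,\frac{\bar s}\rho\,(\sqrt{\omega q}+q),
\]
where $H\ge1$.

Fix such an $x$ and let $g=\pm(A^l)^Th$. The variables $\xi_ig_i-|\xi_i|$ are at most $H$, have mean $-\nu$ and have second moment at most $\frac\nu2(g_i-1)^2+\frac\nu2(g_i+1)^2=\nu(g_i^2+1)$. Thus, \eqref{eq:bernstein} yields
\[
P\big(\dualp{\xi,g}\ge\|\xi\|_1\big)\le\exp\Big(-\frac{\nu n^2}{2\|g\|^2+2n(1+H/3)}\Big).
\]
The theorem follows from $\|g\|\le\|h\|$, \eqref{eq:h2} and \eqref{eq:union}.
\end{proof}

\subsection{Proof of Theorems \ref{th:worst} and \ref{th:spread}}\label{sec:proof-thresholds}

From now on we work in the ternary model. There, $\psi$ is the logarithmic Laplace transform of $\xi_i$ and the weights in \eqref{eq:relax} are $\|X^l_k\|_1$ for every $p$. Set $t=n/(s\sqrt\theta)=1/(\nu\sqrt\theta)$, so that $\theta s>n$ is equivalent to $t<\sqrt\theta$. In this case, the maximizer $b_*$ in the definition of $\cI$ satisfies
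\begin{equation}\label{eq:bstar}
b_*e^{b_*^2/2}=t,\qquad\frac{sb_*}{2\sqrt\theta}\le\cI\le\frac{sb_*}{\sqrt\theta},
\end{equation}
where the lower bound follows from $e^a-1\le ae^a$.

\subsubsection{Recovery below the Thresholds}

\begin{proof}[Proof of Theorem \ref{th:worst}, part 1]
We apply Theorem \ref{th:main} with a small fixed $\delta$. Its last term tends to zero because $\theta=o(s)$, and we have $\ln\theta=o(\cI)$. Thus, it suffices to show $\cE\ge(1-\epsilon/2)\cI$. For $b\le2\ln(e/\nu)$, we have $\zeta b^2=O(b\ln\theta)=o(sb/\sqrt\theta)$ and hence
\begin{equation}\label{eq:E-ternary}
\cE\ge s\big(1-e^{-(1-\delta)b/\sqrt\theta}\big)-s\Phi(b)-o(sb/\sqrt\theta).
\end{equation}

If $\theta s>n$, choose $b=b_*$. Since $t\le\min\{\sqrt\theta,1/\nu\}$, we have $b_*=o(\sqrt\theta)$ and $b_*\le2\ln(e/\nu)$. The second entry of $\Phi$ and \eqref{eq:bstar} give $\cE\ge(1-2\delta-o(1))\cI$.

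If $\theta s\le n$, then $\ln(1/\nu)\ge\ln\theta$. Choose
\[
b=\min\Big\{\frac{\ln(1/\nu)}{\sqrt{\ln\theta}},\ \frac{\sqrt\theta}\delta\Big\},\qquad\beta=\frac{\sqrt{\ln\theta}}b.
\]
Then $\beta\le1$ and $\nu^\beta\le1/\theta$, so that the third entry of $\Phi$ gives $\Phi(b)\le3b/\sqrt{\theta\ln\theta}$. Moreover, $sb/\sqrt\theta=O(\cI)$. By \eqref{eq:E-ternary} and the concavity of $1-e^{-a}$, we obtain
\[
\cE\ge\big((1-\delta)(1-e^{-1/\delta})-o(1)\big)\cI.
\]
In both cases, the claim follows for sufficiently small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:spread}, success]
Since $\omega\ge\|A_{\cdot,S}\|_F^2/n=\tau$, the assumption implies
\begin{equation}\label{eq:regime}
\ln n=o(\tau),\qquad\ln n=o(n/\theta).
\end{equation}
Therefore, $q=\ln(8N)=O(\ln n)$ is permitted in Theorem \ref{th:overlap} for every fixed $\delta$ and large $n$. The exponent in that theorem is
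\[
\frac s{2\tau/(1-\delta)+o(\tau)}=(1-\delta-o(1))\frac n{2\theta}.
\]
It remains to choose $\delta=\epsilon/2$.
\end{proof}

\subsubsection{Failure Criteria}

For the converses, we have to exclude every dual vector. We call $h\in\real^n$ \emph{admissible} if $\dualp{y,h}\ge\theta s$, and define
\[
\pi(g)=P\big(\dualp{\xi,g}>\|\xi\|_1\big).
\]
The following counting argument is known from sampled convex programs \cite{CalafioreCampi2006}.

\begin{lemma}\label{lemma:sampling}
Fix $x$ and assume that $\max_l\pi((A^l)^Th)\ge\pi_0$ for every admissible $h$. Then the relaxation misses $x$ with probability at least $1-R^ne^{-\pi_0(r-1-n)}$.
\end{lemma}

\begin{proof}
We may assume $r>n+1$. If a minimizer satisfies $Xz=x$, the optimal value is at least $\|Xz\|_1=\theta s$. By linear programming duality, there is then an admissible $h$ with
\begin{equation}\label{eq:dual}
\dualp{X^l_k,(A^l)^Th}\le\|X^l_k\|_1\qquad\text{for all }l\text{ and }k\ne k^l.
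\end{equation}
For a subset $Q$ of these constraints, let $h_Q$ be the admissible vector of least norm that satisfies the constraints in $Q$, if there is one. By the KKT conditions and Carath\'eodory's theorem for cones, the least norm admissible solution of \eqref{eq:dual} equals $h_Q$ for some $Q$ with $|Q|\le n$.

There are at most $R^n$ such sets. For fixed $Q$, the vector $h_Q$ depends only on the guesses in $Q$. Given those, some block contains at least $r-1-n$ further random guesses, each of which violates \eqref{eq:dual} at $h_Q$ independently with probability at least $\pi_0$. A union bound over $Q$ finishes the proof.
\end{proof}

Let $\cI_0$ denote the threshold, i.e.\ $\cI$ or $n/(2\theta)$. In both theorems $\ln N=o(\cI_0)$. If $\ln r\ge(1+\epsilon)\cI_0$ and $\ln(1/\pi_0)=(1+\epsilon/2)\cI_0$, then $\pi_0r\ge r^{\epsilon/4}$ and $N=r^{o(1)}$, so that the probability in the lemma tends to one. Hence, it suffices to show that, with probability $1-o(1)$, every admissible $h$ has a block for which $g=(A^l)^Th$ satisfies
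\begin{equation}\label{eq:goal}
\ln(1/\pi(g))\le(1+\epsilon/2)\cI_0.
\end{equation}
To this end, we use a change of measure. Define
\[
\chi(a)=\int_0^av\cosh v\,dv=a\sinh a-\cosh a+1,\qquad\cJ(u)=\nu\sum_i\chi(u_i),
\]
and note that $\chi(a)\ge\cosh a-1\ge a^2/2$.

\begin{lemma}\label{lemma:tilt}
Let $u,g\in\real^n$ satisfy $\|u\|_\infty\le K$ and $\sum_i\psi'(u_i)g_i>s+\cJ(u)$. Then, with a constant $C_K$ depending only on $K$,
\[
\ln(1/\pi(g))\le\cJ(u)+C_K\big(\sqrt{\cJ(u)\ln n}+\ln n\big).
\]
\end{lemma}

\begin{proof}
Let $\tilde P$ have density $e^\Lambda$ with respect to $P$, where $\Lambda=\sum_i(u_i\xi_i-\psi(u_i))$. Under $\tilde P$, the $\xi_i$ are independent, with mean $\psi'(u_i)$ and
\[
\psi''(u_i)\le\tilde\E\xi_i^2=\tilde\E|\xi_i|\le\nu\cosh u_i.
\]
In particular, $\tilde\E\|\xi\|_1\le s+\cJ(u)$, so that $W=\dualp{\xi,g}-\|\xi\|_1$ has positive mean.

Each of the three values of $\xi_i$ has $\tilde P$-probability at least $\gamma=e^{-2K}/(2n)\le1/3$. Thus, the centered summands $Z_i$ of $Z=W-\tilde\E W$ satisfy $\tilde\E Z_i^4\le\gamma^{-1}(\tilde\E Z_i^2)^2$, and by independence the same bound holds for $Z$. H\"older's inequality gives
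\[
(\gamma\,\tilde\E Z^2)^{1/2}\le\tilde\E|Z|=2\tilde\E Z_+\le2\big(\tilde\E Z^2\,\tilde P(Z\ge0)\big)^{1/2}.
\]
It follows that $\tilde P(W>0)\ge\gamma/4$, which is also true if $Z$ vanishes identically.

Next, $\tilde\E\Lambda=\sum_i\int_0^{u_i}v\psi''(v)\,dv\le\cJ(u)$ and $\sum_iu_i^2\tilde\E\xi_i^2\le2\cosh(K)\cJ(u)$. By \eqref{eq:bernstein}, $\Lambda$ exceeds $\Lambda_0=\cJ(u)+C_K(\sqrt{\cJ(u)\ln n}+\ln n)$ with $\tilde P$-probability at most $\gamma/8$. We conclude that $\pi(g)=\tilde\E[e^{-\Lambda}1_{W>0}]\ge e^{-\Lambda_0}\gamma/8$.
\end{proof}

\subsubsection{Failure above the Thresholds}

In this section, $\eta>0$ is a small fixed number.

\begin{proof}[Proof of Theorem \ref{th:spread}, failure]
The norm $\|y\|$ is a convex $\sqrt\omega$-Lipschitz function of $x_S$ with second moment $\theta s$. By \eqref{eq:talagrand} and Hoeffding's inequality, with probability $1-o(1)$ we have
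\[
\|y\|^2\le(1+o(1))\theta s,\qquad\|(A^1)^Ty\|_\infty\le2\sqrt{\omega\ln n}=o(\tau).
\]
Thus, $a=(1+\eta)(A^1)^Ty/\theta$ satisfies $\|a\|_\infty=o(\nu)$. Since $\psi'(v)/\nu=v+O(v^3)$ near zero, uniformly in $\nu$, there are $u_i=(1+o(1))a_i/\nu$ with $\psi'(u_i)=a_i$. By \eqref{eq:regime}, they satisfy
\[
\cJ(u)=(1+o(1))\frac{\|a\|^2}{2\nu}\le\big((1+\eta)^2+o(1)\big)\frac n{2\theta}=o(s).
\]
For admissible $h$ and $g=(A^1)^Th$, we have $\dualp{a,g}=(1+\eta)\dualp{y,h}/\theta\ge(1+\eta)s$. Hence, Lemma \ref{lemma:tilt} implies \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:worst}, part 2]
Let $S^l=[s]:=\{1,\dots,s\}$ and $A^l=\diag(U_l,I_{n-s})$, with independent Haar distributed orthogonal $s\times s$ matrices $U_l$. It suffices to prove that the relaxation misses $x$ with probability $1-o(1)$ on average over the $U_l$. For this statement we may pass to subsequences.

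The vector $y$ is supported on $[s]$, and by \eqref{eq:talagrand} we have $\|y\|\le(1+o(1))\sqrt{\theta s}$ with probability $1-o(1)$. Then every admissible $h$ satisfies $\|h_{[s]}\|\ge(1-o(1))\sqrt{\theta s}$. Let $G\in\real^s$ be standard Gaussian, and let $\|\cdot\|_*$ be a deterministic norm on $\real^s$ with
\begin{equation}\label{eq:norm-condition}
\|\cdot\|_*\le L\|\cdot\|,\qquad\mu=\E\|G\|_*,\qquad sL^2=o(\theta\mu^2).
\end{equation}
By Lemma \ref{lemma:rotations}, with probability $1-o(1)$ every admissible $h$ has a block for which $g=(A^l)^Th$ satisfies
\begin{equation}\label{eq:large}
\|g_{[s]}\|_*\ge(1-o(1))\sqrt\theta\,\mu.
\end{equation}
It remains to choose the norm so that \eqref{eq:large} implies \eqref{eq:goal}.

\emph{Case 1: $t$ is bounded.} Then $\theta s>n$ for large $n$, the number $b_*$ is comparable to $t$, and $\cI=o(s)$. Gaussian integration and \eqref{eq:bstar} give
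\[
\E[G_1\sinh(b_*G_1)]=t,\qquad\E\chi(bG_1)=(b^2-1)e^{b^2/2}+1,\qquad s\nu\,\E\chi(b_*G_1)=\cI.
\]
Define $u_i^G=(1+3\eta)b_*G_i1_{|G_i|\le K}$. We have
\[
\E[G_1\sinh u^G_1]\ge(1+3\eta)\big(t-b_*\E[G_1^2\cosh(b_*G_1)1_{|G_1|>K}]\big)\ge(1+2\eta)t
\]
for a sufficiently large constant $K$. The explicit formula for $\E\chi(bG_1)$ shows that $\E\cJ(u^G)\le(1+C'\eta)\cI$, where $C'>0$ depends only on $\sup t$. We define the norm
\begin{align*}
\|v\|_*&=\max_{u\in\mathcal U}\sum_{i=1}^s\psi'(u_i)v_i,\\
\mathcal U&=\{u\in\real^s:\ \|u\|_\infty\le2Kb_*,\ \cJ(u)\le(1+2C'\eta)\cI\}.
\end{align*}
Since $\nu b_*^2\le t/\sqrt\theta\to0$, we have $\psi'(a)=(1-o(1))\nu\sinh a$ for $|a|\le2Kb_*$. The independent summands of $\cJ(u^G)$ are $O(\cI/s)$, and those of $\sum_i\psi'(u_i^G)G_i$ are $O(\nu t)$. By Chebyshev's inequality, with probability $1-o(1)$ we have $u^G\in\mathcal U$ and $\sum_i\psi'(u_i^G)G_i\ge(1+2\eta-o(1))s\nu t$. Therefore,
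\[
\mu\ge(1+2\eta-o(1))\frac s{\sqrt\theta},\qquad L\le\sqrt s\,\nu\sinh(2Kb_*)=O(\sqrt{s/\theta}),
\]
and \eqref{eq:norm-condition} holds. Now \eqref{eq:large} provides a $u\in\mathcal U$ with $\sum_i\psi'(u_i)g_i\ge(1+\eta)s>s+\cJ(u)$. We extend $u$ by zero, and Lemma \ref{lemma:tilt} gives \eqref{eq:goal}.

\emph{Case 2: $t\to\infty$.} Then $\nu\to0$. Define
\[
\ell=\ln\min\{t,\sqrt\theta\},\qquad\lambda=\frac{\ell+\ln t}{\sqrt{2\theta\ell}},\qquad\phi=e^{-\lambda},\qquad k=\lceil se^{-\ell}\rceil.
\]
We have $\cI=(1+o(1))s(1-\phi)$. Indeed, for $\theta s\le n$ this is the definition of $\cI$, and otherwise both sides are asymptotic to $s\sqrt{2\ln (t)/\theta}$.

Let $\|v\|_*$ be the sum of the $k$ largest $|v_i|$, so that $L=\sqrt k$. Taking the largest entry in each of $k$ disjoint groups of size $\lfloor s/k\rfloor$ shows that $\mu\ge(1-o(1))k\sqrt{2\ell}$. Since $s/k\le\sqrt\theta$, condition \eqref{eq:norm-condition} holds. By \eqref{eq:large}, there is a set $J$ of size $k$ with
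\[
\Sigma:=\sum_{i\in J}|g_i|\ge(1-o(1))k\sqrt{2\theta\ell}.
\]
In particular, some $|g_i|$ exceeds one. The single guess $\xi=\sign(g_i)e_i$ then shows that $\pi(g)\ge\frac\nu2(1-\nu)^n$. This proves \eqref{eq:goal} if $\lambda\to\infty$, and we may therefore assume that $\lambda$ is bounded. Then $\phi$ is bounded below and $s/\sqrt\theta=O(\cI)$.

Let $j=\lceil(1+3\eta)\phi s/\sqrt{2\theta\ell}\,\rceil$. We have $j\to\infty$ and $2j\le s/\sqrt\theta\le k$ for large $n$. The sums $\sum_{i\in Q}|g_i|$ over the subsets $Q\subset J$ of size $j$ lie in $[0,\Sigma]$ and have average $j\Sigma/k$. Hence, a fraction of at least $\eta j/k\ge\eta/n$ of these subsets satisfy
\[
\sum_{i\in Q}|g_i|\ge(1-\eta)\frac jk\Sigma\ge(1+\eta)\phi s.
\]
For each such $Q$, consider the event that
\begin{itemize}
\item $\xi_i=\sign(g_i)$ on $Q$, where $\sign(0):=1$, and $\xi_i=0$ on $J\setminus Q$;
\item $\xi$ has at most $d=\lceil\phi s\rceil$ non-zero entries outside of $J$, and $\sum_{i\notin J}\xi_ig_i\ge0$.
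\end{itemize}
These events are disjoint, and each implies $\|\xi\|_1\le j+d<(1+\eta)\phi s\le\dualp{\xi,g}$. Using the symmetry of $\xi$, we obtain
\begin{equation}\label{eq:count}
\pi(g)\ge\frac\eta{2n}\binom kj\Big(\frac\nu2\Big)^j(1-\nu)^k\,P\big(\operatorname{Bin}(n,\nu)\le d\big).
\end{equation}
We estimate the factors separately. First, $\binom kj\ge(k/j)^j$ and $2j/(\nu k)\le te^\ell$ give
\[
-\ln\Big[\binom kj\Big(\frac\nu2\Big)^j\Big]\le j(\ell+\ln t)\le(1+4\eta)s\phi\lambda.
\]
Second, $-k\ln(1-\nu)\le2\nu s=2s/(t\sqrt\theta)=o(\cI)$. Third, the entropy bound for binomial coefficients yields
\begin{align*}
-\ln P\big(\operatorname{Bin}(n,\nu)=d\big)&\le d\ln\frac ds+(n-d)\ln\frac{n-d}{n-s}+\ln(n+1)\\
&\le d\ln\frac ds+\frac{s-d}{1-\nu}+\ln(n+1)\le s(1-\phi-\phi\lambda)+o(\cI),
\end{align*}
because $d\ln(d/s)+s-d$ is decreasing for $d\le s$. Since $\phi\lambda\le1-\phi$, inserting these bounds into \eqref{eq:count} gives $\ln(1/\pi(g))\le(1+4\eta+o(1))\cI$. This proves \eqref{eq:goal}.
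\end{proof}

\appendix

\section{Appendix}

\subsection{Scalar Estimates}

\begin{lemma}\label{lemma:psi}
For all $u\in\real$, we have
\[
\psi(u)\le\min\Big\{\frac{u^2}2,\ \nu(\cosh u-1),\ \frac{2u^2}{\ln(e/\nu)}\Big\}.
\]
If $0<\beta\le1$ and $\nu^\beta\le1/e$, then also $\psi(u)\le3\beta^{-1}\nu^\beta(\cosh(\beta u)-1)$.
\end{lemma}

\begin{proof}
Let $u>0$. The first two bounds follow from $\psi(u)\le\ln\cosh u$ and $\ln(1+a)\le a$. For the third, set $a=\ln(e/\nu)$. If $u\ge a/2$, then $\psi(u)\le u\le2u^2/a$. Otherwise, $\psi(u)\le\nu u^2e^u/2\le u^2e^{1-a/2}/2\le u^2/a$.

For the last claim, we compare derivatives. Since $\psi'(u)\le\min\{1,\nu\sinh u\}$, it suffices to bound this minimum by $f(u)=3\nu^\beta\sinh(\beta u)$. At $u_0=\ln(1/\nu)$, we have $f(u_0)=\frac32(1-\nu^{2\beta})>1$, which settles $u\ge u_0$. The ratio $\nu\sinh(u)/f(u)$ is non-decreasing and at most $1/2$ at $u_0$, which settles $u\le u_0$.
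\end{proof}

\subsection{Concentration Inequalities}

We use the following standard results.

\begin{enumerate}
\item \emph{Talagrand's inequality} \cite{Talagrand1995,BLM2013}. Let $f\ge0$ be a convex $L$-Lipschitz function of independent variables in $[-1,1]$. If $a$ is a median of $f$ or $a=(\E f^2)^{1/2}$, then
\begin{equation}\label{eq:talagrand}
P(|f-a|\ge uL)\le Ce^{-cu^2},\qquad u\ge0.
\end{equation}

\item \emph{Bernstein's inequality} \cite[Chapter 2]{BLM2013}. For independent variables $Y_i\le H$ with $H>0$ and $V=\sum_i\E Y_i^2$, we have
\begin{equation}\label{eq:bernstein}
P\Big(\sum_i(Y_i-\E Y_i)\ge u\Big)\le\exp\Big(-\frac{u^2}{2(V+Hu/3)}\Big),\qquad u>0.
\end{equation}

\item \emph{The non-commutative Khintchine inequality}, see \cite{Tropp2012}. For independent symmetric $x_j\in[-1,1]$, fixed matrices $Y_j$ with at most $\theta$ rows and columns, and $q\ge\ln(8\theta)$, we have
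\begin{equation}\label{eq:khintchine}
\Big(\E\Big\|\sum_jx_jY_j\Big\|^q\Big)^{1/q}\le C\sqrt q\,\Big(\Big\|\sum_jY_jY_j^T\Big\|+\Big\|\sum_jY_j^TY_j\Big\|\Big)^{1/2}.
\end{equation}

\item \emph{The matrix Chernoff inequality} \cite{Tropp2012}. For independent positive semi-definite $n\times n$ matrices $Y_l$ with $\|Y_l\|\le1$ and $\|\sum_l\E Y_l\|=\tau$, we have
\begin{equation}\label{eq:chernoff}
P\Big(\Big\|\sum_lY_l\Big\|\ge u\Big)\le n(e\tau/u)^u,\qquad u\ge e\tau.
\end{equation}
\end{enumerate}

\subsection{Random Rotations}

The following lemma is a form of a theorem of Bourgain, Lindenstrauss and Milman \cite{BLM1988}. We include the short proof.

\begin{lemma}\label{lemma:rotations}
Assume \eqref{eq:norm-condition} and let $U_1,\dots,U_\theta$ be independent Haar distributed orthogonal matrices. With probability $1-o(1)$, all $v\in\real^s$ satisfy
\[
\max_l\|U_l^Tv\|_*\ge(1-o(1))\frac\mu{\sqrt s}\|v\|.
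\]
\end{lemma}

\begin{proof}
For a unit vector $v$, the average $f(v)=\theta^{-1}\sum_l\|U_l^Tv\|_*$ has mean $\mu_0=\mu/\E\|G\|\ge\mu/\sqrt s$. By concentration on the sphere, its centered summands are sub-Gaussian with parameter $CL/\sqrt s$. Since they are independent, for fixed $0<\eta\le1/2$ we have
\[
P(|f(v)-\mu_0|>\eta\mu_0)\le2\exp(-c\eta^2\theta\mu^2/L^2).
\]
By \eqref{eq:norm-condition}, with probability $1-o(1)$ the estimate $|f-\mu_0|\le\eta\mu_0$ holds on an $\eta$-net of the sphere with at most $(3/\eta)^s$ points. Since $f$ is a norm, its maximum on the sphere is then at most $\frac{1+\eta}{1-\eta}\mu_0\le3\mu_0$, and its minimum is at least $(1-4\eta)\mu_0$. Finally, let $\eta$ tend to zero sufficiently slowly.
\end{proof}

\subsection{Weighted Compressed Sensing}

The optimality criterion for \eqref{eq:relax} is standard, see \cite[Theorem 4.26]{FoucartRauhut2013} and \cite{Welper2020}.

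\begin{lemma}\label{lemma:certificate}
Let the vectors $A^lx^l$ be linearly independent. Assume that some $h\in\real^m$ satisfies
\[
\dualp{A^lx^l,h}=\|x^l\|_p^p,\qquad|\dualp{A^lX^l_k,h}|<\|X^l_k\|_p^p
\]
for all $l$ and $k\ne k^l$. Then $\bar z$ is the unique minimizer of \eqref{eq:relax}.
\end{lemma}

\begin{proof}
For every feasible $z$, the objective is at least $\dualp{AXz,h}=\dualp{y,h}=\|x\|_p^p$, which is its value at $\bar z$. Equality forces $z^l_k=0$ for $k\ne k^l$, and then $z=\bar z$ by linear independence.
\end{proof}

\end{document}
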